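# The Most Informative Bit of a Given Bias at Low Rate: One Coordinate, Two, or All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be uniform on $\{-1,1\}^n$, $n\ge2$, and let $\mathbf Y$ be a noisy copy with correlation $\rho\in(0,1)$. We ask which randomized bit $F$ of $\mathbf X$ maximizes $I(F;\mathbf Y)$ subject to $\Pr(F=-1)=a$ and $I(F;\mathbf X)\le R$. For $R$ below a threshold that depends on $a$ and $\rho$ but not on $n$, every maximizer is a soft majority. It reads one coordinate if $a(1-a)>1/6$, exactly two if $a(1-a)=1/6$, and all $n$ if $a(1-a)<1/6$. Every other number of coordinates occurs at suitable small rates and biases near the critical value. For $a(1-a)>1/6$ the threshold can be taken independent of $\rho$, and we obtain the optimal differential inequality for the conditional entropy in this range. For $a(1-a)\le1/6$, one coordinate is not optimal at any positive rate.

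## I. Introduction

Throughout, $\mathbf X$ is uniform on $\mathbb H^n=\{-1,1\}^n$, and $\mathbf Y$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$. A *bit* is a $\{-1,1\}$-valued variable $F$ with $F\to\mathbf X\to\mathbf Y$ a Markov chain. Information is measured in nats. Put
$$\Phi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$
Every bit is now known to satisfy
$$I(F;\mathbf Y)\le\Phi\big(\rho\,\Phi^{-1}(I(F;\mathbf X))\big).\tag{1}$$

This contains the most informative Boolean function conjecture of Courtade and Kumar [1]. Chen, Gohari and Nair [2] proposed to follow $\gamma(t)=H(F|\mathbf Y_t)$ along $\rho_t=e^{-2t}$ and to prove an inequality
$$\gamma'(t)\ge\psi(\Pr(F=-1),\gamma(t)).\tag{2}$$
They derived the balanced case of (1) from a conjectured choice of $\psi$. The program was completed by Chen et al. [3] and by OpenAI [4], where (1) is stated. Other proofs of the Boolean conjecture appear in [5]–[7].

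The bias is an argument of $\psi$, but the bit attaining (1) is balanced: it is one coordinate passed through a symmetric channel. We ask what replaces this bit when the bias is prescribed, and how many coordinates it reads.

**Definition 1.** For $a,\rho\in(0,1)$ and a *rate* $R>0$, let
$$\Gamma_n(a,R,\rho)=\max\{I(F;\mathbf Y):\ \Pr(F=-1)=a,\ I(F;\mathbf X)\le R\}.$$
A bit is a *soft majority of $k$ coordinates* if $\mathbb E[F|\mathbf X=x]=\varphi(\sum_{i\in A}\pm x_i)$, where $|A|=k$, the signs are fixed, and $\varphi$ is strictly increasing.

The strong data processing inequality [8] gives $\Gamma_n\le\rho^2R$, and (1) improves this to $\rho^2R-\frac13\rho^2(1-\rho^2)R^2+O(R^3)$. Both [3] and [4] also prove bias-dependent forms of (2). To our knowledge, the optimal randomized bits of a given bias $a\neq1/2$ have not been identified. Deterministic functions of a given mean were studied by Li and Médard [9], in dimension-dependent ranges of $\rho$, and in Gaussian space by Kindler, O'Donnell and Witmer [10]. For the different problem of correlation distillation, Mossel and O'Donnell [11] asked whether some majority is always optimal, and an intermediate majority is known to win in a five-bit example.

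In this paper we solve the problem at low rate, uniformly in the dimension. The answer changes at $a(1-a)=1/6$, through an infinite sequence of phases in which the maximizers read $1,2,3,\dots$ coordinates. In particular, the correct coefficient in place of $\frac13$ above is $\min\{1,\frac1{3a(1-a)}-1\}$. The same critical bias appears in the unbalanced stochastic block model [12], where it also marks the sign change of a second-order term.

Section II treats the one-coordinate phase by differentiating $\gamma$ twice. Section III states the general result. The longer proofs are in Section IV.

**Notation:** We write $m=1-2a$, $V=1-m^2$ and $r=\rho^2$, so that $a(1-a)>1/6$ means $m^2<1/3$. A bit is identified with $d(x)=\mathbb E[F|\mathbf X=x]$, which has mean $m$. Let $T=T_\rho$ be the noise operator, and put
$$\Phi_m(u)=\Phi(u)-\Phi(m)-\Phi'(m)(u-m),\qquad\mathcal I(d)=\mathbb E\,\Phi_m(d).$$
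Then $I(F;\mathbf X)=\mathcal I(d)$ and $I(F;\mathbf Y)=\mathcal I(Td)$. We have $\Phi'=\operatorname{artanh}$ and $\Phi''\ge1$, so $\Phi_m(u)\ge(u-m)^2/2$. Norms refer to the uniform measure, and $\Pi$ is the projection onto Fourier degrees at least two.

## II. The differential equation for biased bits

The one-coordinate bit $d=m+\epsilon x_1$, with $0\le\epsilon\le1-|m|$, has information
$$I_m(\epsilon)=\sum_{j\ge1}\frac{c_j(m)}{2j}\epsilon^{2j},\qquad c_j(v)=\frac{(1-v)^{1-2j}+(1+v)^{1-2j}}{2(2j-1)}.\tag{3}$$
Noise replaces $\epsilon$ by $\rho\epsilon$. For an edge with values $u=v+h$ and $w=v-h$ in $(-1,1)$, define
$$c(u,w)=\frac h2(\operatorname{artanh}u-\operatorname{artanh}w)=\sum_{j\ge1}c_j(v)h^{2j},$$
$$\omega(u,w)=\frac{h^2}2\Big(\frac1{1-u^2}+\frac1{1-w^2}\Big)-c(u,w)=\sum_{j\ge1}(2j-2)c_j(v)h^{2j}.$$
Put $D=\gamma'/2$ and $S=-\gamma''/4$.

**Lemma 1.** *Fix $t>0$ and let $d(y)=\mathbb E[F|\mathbf Y_t=y]$. Let a superscript $i$ denote flipping coordinate $i$, and put $h_i=(d-d^i)/2$ and $\Lambda_{ij}=4h_ih_j/(1-d^2)$. Then $D=\sum_i\mathbb E\,c(d,d^i)$ and*
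$$S-2D\ge\mathbb E\Big[\sum_i\omega(d,d^i)+\frac14\sum_{i\ne j}\big(\Lambda_{ij}-\log(1+\Lambda_{ij})\big)\Big].$$

*Proof.* Let $\theta=\operatorname{artanh}d$. Since $\partial_td=-2\sum_ih_i$, we have $D=\sum_i\mathbb E[h_i\theta]$ and $S=\sum_{i,j}Q_{ij}$, where
$$4Q_{ij}=\mathbb E\big[\Lambda_{ij}+(d-d^i-d^j+d^{ij})\theta\big].$$
Averaging over the two ends of each edge gives the formula for $D$ and $Q_{ii}=\mathbb E\,(2c+\omega)(d,d^i)$. For $i\ne j$, put $p_\pm=(1\pm d)/2$. Invariance under flips and the log-sum inequality give
$$\mathbb E[(d-d^i-d^j+d^{ij})\theta]=\mathbb E\sum_\pm p_\pm^{ij}\log\frac{p_\pm^{ij}p_\pm}{p_\pm^ip_\pm^j}\ge-\mathbb E\log\sum_\pm\frac{p^i_\pm p^j_\pm}{p_\pm}.$$
The last sum equals $1+\Lambda_{ij}$. ∎

**Remark 1.** Differentiating entropy twice is the Bakry–Émery method, developed for Markov chains in [13]. Here we need the size of the terms with $i\ne j$ as well as their sign. They measure the dependence that conditioning on one bit creates between independent coordinates. A related estimate is [7, Lemma 3.6].

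Write $c_*$ and $\omega_*$ for the values of $c$ and $\omega$ at $(m+\epsilon,m-\epsilon)$. Thus $\epsilon I_m'(\epsilon)=c_*$ and $\epsilon\,\partial_\epsilon c_*=2c_*+\omega_*$.

**Lemma 2.** *Let $a(1-a)>1/6$. There are $\epsilon_0>0$ and a bounded continuous function $\mu$ on $(0,\epsilon_0]$, depending only on $a$, with the following property. If $\Pr(F=-1)=a$, $t>0$, and $I(F;\mathbf Y_t)=I_m(\epsilon)$ with $0<\epsilon\le\epsilon_0$, then*
$$S-2D\ge\omega_*+\mu(\epsilon)\,c_*(D-c_*).$$

The proof is in Section IV-A.

**Theorem 3.** *Under the hypotheses of Lemma 2,*
$$\gamma'(t)\ge\epsilon\,\big[\operatorname{artanh}(m+\epsilon)-\operatorname{artanh}(m-\epsilon)\big],\tag{4}$$
*with equality for one-coordinate bits. Consequently, for $a(1-a)>1/6$, $0<\epsilon\le\epsilon_0(a)$, every $n$ and every $\rho\in(0,1)$,*
$$\Gamma_n(a,I_m(\epsilon),\rho)=I_m(\rho\epsilon).$$

*Proof.* From the given time onward, define $\epsilon(t)$ by $I(F;\mathbf Y_t)=I_m(\epsilon(t))$. It is positive, decreases exponentially to zero, and satisfies $\epsilon'/\epsilon=-2D/c_*$. Let $Z=D-c_*$. By Lemma 2,
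$$Z'=-2S+2(2c_*+\omega_*)\frac D{c_*}\le2\Big(\frac{\omega_*}{c_*}-\mu c_*\Big)Z.$$
The coefficient of $Z$ is $O(\epsilon^2)$, so it is integrable in time. If $Z$ were negative at some time, Grönwall's inequality would keep it below a negative constant afterwards. But $Z\to0$. Hence $Z\ge0$, which is (4).

If $F$ is not independent of $\mathbf X$ and $I(F;\mathbf X)\le I_m(\epsilon_0)$, we obtain $\epsilon'\le-2\epsilon$ for all $t>0$. So $\epsilon(t)\le\rho_t\epsilon(0)$. ∎

Thus (4) is the best possible form of (2) on a two-dimensional set of biases and entropies. The condition on $a$ cannot be relaxed, at any rate.

**Theorem 4.** *If $a(1-a)\le1/6$, $n\ge2$, $R>0$ and $\rho\in(0,1)$, then no one-coordinate bit attains $\Gamma_n(a,R,\rho)$.*

*Proof.* Let $d=m+\epsilon x_1$. We may assume $\epsilon>0$. Put $W(\epsilon)=\mathbb E(1-d^2)=V-\epsilon^2>0$. By (3),
$$\frac{W(\epsilon)I_m'(\epsilon)}\epsilon=1+\sum_{j\ge1}\big(Vc_{j+1}(m)-c_j(m)\big)\epsilon^{2j}.$$
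The sequence $c_j(m)$ is strictly log-convex, and $Vc_2/c_1=(1+3m^2)/(3V)\ge1$. So this function of $\epsilon$ is strictly increasing, with value $+\infty$ at $\epsilon=1-|m|$. We can therefore choose $\nu$ with
$$\frac{W(\epsilon)}{2I_m'(\epsilon)}<\nu<\frac{\rho W(\epsilon)^2}{2W(\rho\epsilon)I_m'(\rho\epsilon)}.$$
For small $s>0$, the function $d_s=m+(\epsilon-\nu s^2)x_1+s(1-d^2)x_2$ defines a bit of the same bias, and
$$\mathcal I(d_s)=I_m(\epsilon-\nu s^2)+\tfrac12W(\epsilon)s^2+o(s^2)<I_m(\epsilon).$$
On the other hand,
$$\mathcal I(Td_s)=I_m(\rho\epsilon-\rho\nu s^2)+\frac{\rho^2s^2}2\,\mathbb E\frac{(T(1-d^2))^2}{1-(Td)^2}+o(s^2).$$
By Cauchy–Schwarz, the expectation is at least $W(\epsilon)^2/W(\rho\epsilon)$. Hence $\mathcal I(Td_s)>I_m(\rho\epsilon)$. ∎

## III. Soft majorities

Define
$$\xi=\frac{15}{32}\Big(1+\frac{6a(1-a)-1}{2(1+\rho^2)R}\Big),\qquad\mathcal C=\Big\{\frac12\Big(\frac1j+\frac1{j+1}\Big):j\ge1\Big\}.$$

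**Theorem 5.** *For every $\rho\in(0,1)$ and $\delta>0$ there is $R_1>0$ with the following property. Suppose that $a\in[\delta,1-\delta]$, $0<R\le R_1$ and $\operatorname{dist}(\xi,\mathcal C)\ge\delta$. Let $n\ge1$ be arbitrary, and let $k\in\{1,\dots,n\}$ minimize $|1/k-\xi|$. Then every bit attaining $\Gamma_n(a,R,\rho)$ is a soft majority of exactly $k$ coordinates, and*
$$\Gamma_n(a,R,\rho)=\rho^2R-\rho^2(1-\rho^2)\Big(1+\frac{1-6a(1-a)}{3a(1-a)\,k}\Big)R^2+O_{\rho,\delta}(R^3).\tag{5}$$

The proof is in Section IV-B.

**Corollary 6.** *Fix $\rho\in(0,1)$.*

1. *Fix $a\in(0,1)$. For all sufficiently small $R$ and all $n\ge2$, every maximizer is a soft majority of $1$, $2$ or $n$ coordinates, according as $a(1-a)$ is greater than, equal to, or less than $1/6$. Moreover,*
$$\sup_n\Gamma_n=\rho^2R-\rho^2(1-\rho^2)\min\Big\{1,\frac1{3a(1-a)}-1\Big\}R^2+O(R^3).$$
2. *Fix $k\ge1$ and let $6a(1-a)=1+2(1+\rho^2)\big(\frac{32}{15k}-1\big)R$. For all sufficiently small $R$ and all $n\ge k$, every maximizer is a soft majority of exactly $k$ coordinates.*

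*Proof.* In the three cases of part 1, $\xi\to+\infty$, $\xi=15/32$, and $\xi\to-\infty$. In part 2, $\xi=1/k$. ∎

**Remark 2.** No inequality of the form (2), with $\psi$ positive and continuous below the maximal entropy, gives the exact answer for all biases. Take $6a(1-a)=1+\frac95R$, with $R$ small and $n\ge2$. Then $k=2$ at $\rho^2=3/4$ and $k=1$ at $\rho^2=1/4$, so no bit is optimal at both times. However, (2) makes $\int_{\gamma(0)}^{\gamma(t)}du/\psi(a,u)-t$ nondecreasing. A bit attaining the integrated bound at one time would therefore attain it at all earlier times.

**Remark 3.** Theorem 5 needs some restriction on $R$. For $n=3$, $a=3/8$ and $R=\log2$, strict convexity forces every maximizer to be Boolean. No threshold of a signed sum of at most three coordinates has probability $3/8$.

## IV. Proofs

### A. Proof of Lemma 2

Here $o(1)$ refers to $\epsilon\to0$ with $m$ fixed.

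*1) Step 1: Short edges.* Put
$$\kappa(v)=\frac{2c_2(v)}{c_1(v)^2}=\frac{2(1+3v^2)}{3(1-v^2)}\ge\frac23,\qquad\kappa_0=\kappa(m).$$
The hypothesis says that $\kappa_0<2$. Fix $\kappa_1\in(\kappa_0,2)$.

For an edge $(u,w)=(v+h,v-h)$, let $\sigma=|h|/(1-|v|)$. The term $c_j(v)h^{2j}$ lies between $\frac12$ and $1$ times $c_1(v)h^2\sigma^{2j-2}/(2j-1)$. Hence
$$\omega\ge2(c-c_1h^2)\ge\sigma^2c/4.\tag{6}$$
For $\sigma\le1/2$ we also obtain, with absolute constants,
$$\omega=\kappa(v)c^2(1+O(\sigma^2)),\qquad c=\frac{h^2}{1-u^2}(1+O(\sigma)).\tag{7}$$

*2) Step 2: An inequality for one edge.* Let $b^0(v)=\kappa_0-\kappa'(m)(v-m)+M\Phi_m(v)$. The function $\kappa_0^2/\kappa(v)$ is smooth on $[-1,1]$ and is tangent to $b^0$ at $m$. So we can fix $M$ large enough that
$$b^0(v)\ge\frac{\kappa_0^2}{\kappa(v)}+(v-m)^2\quad\text{and}\quad b^0(v)\ge\frac{\kappa_0^2}{\kappa_1}\qquad\text{on }[-1,1].\tag{8}$$

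Describe an edge by $v$ and $y=c/c_*$, and consider
$$G_\epsilon(v,y)=\frac\omega{c_*^2}+\frac M2\big(\Phi_m(u)+\Phi_m(w)\big).$$
Near $(v,c)=(m,0)$, the quantities $h^2$, $\omega/c^2$ and $\Phi_m(u)+\Phi_m(w)$ are analytic functions of $(v,c)$. Therefore $G_\epsilon\to\kappa(v)y^2+M\Phi_m(v)$ in $C^2$ near $(m,1)$. Subtracting from $G_\epsilon$ its tangent plane at $(m,1)$ leaves
$$H_\epsilon=\frac\omega{c_*^2}-\mu y+\frac{b(u)+b(w)}2,\qquad b(u)=b_0+b_1(u-m)+M\Phi_m(u).$$
The coefficients are continuous in $\epsilon$. Moreover, $\mu\to2\kappa_0$ and $b\to b^0$ uniformly.

We claim that $H_\epsilon\ge0$ on every edge when $\epsilon$ is small. Call an edge *active* if $\omega/c_*^2<\mu y$. For the other edges the claim holds because $b>0$.

On active edges, (6) gives $\sigma=O(\epsilon)$, and then (7) shows that $\kappa(v)y$ and $y$ are bounded. Hence, uniformly on active edges, $H_\epsilon=H_0+o(1)$, where
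$$H_0=\kappa(v)y^2-2\kappa_0y+b^0(v)\ge\tfrac23\big(y-\kappa_0/\kappa(v)\big)^2+(v-m)^2.$$
This proves the claim outside any fixed neighborhood of $(m,1)$. It also shows that $H_0$ has a positive definite Hessian there. By the $C^2$ convergence, $H_\epsilon$ is convex in a small fixed neighborhood. It vanishes together with its gradient at $(m,1)$, so the claim follows.

*3) Step 3: Several edges at one vertex.* At a vertex with value $u$, assign to each incident edge the share
$$q=\Big(\mu y-\frac\omega{c_*^2}\Big)_+\frac{2b(u)}{b(u)+b(w)}.$$
Write $b=b(u)$. By Step 2, $q\le b$. Put $\tau=\sqrt b-\sqrt{b-q}$, so that $q=2\sqrt b\,\tau-\tau^2$. Summing over the incident edges,
$$\sum_iq_i=b-\Big(\sqrt b-\sum_i\tau_i\Big)^2+\sum_{i\ne j}\tau_i\tau_j\le b+\sum_{i\ne j}\tau_i\tau_j.\tag{9}$$

We next show that $\tau\le(\sqrt{\kappa_1}+o(1))y$ on active edges. Let $\tilde\kappa=\min(\kappa(v),\kappa_1)$. By (8), $\tilde\kappa b^0(v)\ge\kappa_0^2$, so
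$$b^0-(2\kappa_0y-\kappa(v)y^2)\ge\big(\sqrt{b^0}-\sqrt{\tilde\kappa}\,y\big)^2.$$
This gives $\tau\le\sqrt{\kappa_1}\,y$ for the limiting values $b^0(v)$ and $q^0=(2\kappa_0y-\kappa(v)y^2)_+$. Now
$$\frac\tau y=\frac{q/y}{\sqrt b+\sqrt{b-q}},$$
the bounded triple $(q/y,q,b)$ is uniformly within $o(1)$ of $(q^0/y,q^0,b^0(v))$, and $b$ is bounded away from zero. The assertion follows.

For two active edges at a vertex, (7) gives $\Lambda_{ij}^2=(16+o(1))c_*^2y_iy_j$, and in particular $\Lambda_{ij}=o(1)$. Since $\kappa_1<2$, for small $\epsilon$ we have
$$\tfrac14\big(\Lambda_{ij}-\log(1+\Lambda_{ij})\big)\ge c_*^2\tau_i\tau_j.$$
This also holds if one of the edges is inactive, because then its $\tau$ is zero.

The two shares of an edge average to $(\mu y-\omega/c_*^2)_+$. So Lemma 1 and (9) give
$$\frac{S-2D}{c_*^2}-\mu\frac D{c_*}\ge-\mathbb E\,b(d)=-b_0-MI_m(\epsilon)=\frac{\omega_*}{c_*^2}-\mu.$$
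The last equality is $H_\epsilon(m,1)=0$. ∎

### B. Proof of Theorem 5

We use a Lyapunov–Schmidt reduction with dimension-free bounds. It expresses a maximizer through its degree-one Fourier coefficients, which are then governed by a symmetric cubic.

Unless we say that $n$ is fixed, all estimates are uniform in $n$ and in $a\in[\delta,1-\delta]$. Put $\beta=\operatorname{artanh}m$ and
$$\mathcal N(\theta)=\operatorname{artanh}(T\tanh\theta).$$

*1) Step 1: Exponential moments.* We use hypercontractivity [14, Ch. 9–10] and Borell's reverse inequality [15]:
$$\|Tf\|_q\le\|f\|_p\qquad\text{if }1\le p\le q\text{ and }r(q-1)\le p-1,\tag{10}$$
$$\|Tf\|_q\ge\|f\|_p\qquad\text{if }f\ge0,\ q\le p\le1\text{ and }r(1-q)\le1-p.\tag{11}$$
Say that $f$ has *exponent* $s$ if $\mathbb Ee^{s|f|}$ is uniformly bounded. We need three facts.

(a) *If $d:\mathbb H^n\to[-1,1]$ has mean $m$, then $g=\operatorname{artanh}Td$ has a positive exponent.* Indeed, $e^{2|g|}\le2/(1-|Td|)$. Apply (11) to $1\pm d$ with $p=(1-r)/2$ and $q=-p/r$, noting that $\mathbb E(1\pm d)^p\ge2^{p-1}(1\pm m)$.

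(b) *If $f$ has exponent $s$, then $Tf$ and $\mathcal N(f)$ have exponent $s/r$.* Applying (10) to $1+s|f|/p$ and letting $p\to\infty$ gives $\mathbb Ee^{sT|f|/r}\le(\mathbb Ee^{s|f|})^{1/r}$. For $\mathcal N$, apply (11) to $1\pm\tanh f\ge e^{-2|f|}$ with $p=-s/2$ and $q=p/r$.

(c) *Affine functions bounded in $L^2$ have every exponent,* because they are sub-Gaussian. By Hölder's inequality, adding such a function, or applying $\Pi$, lowers an exponent by an arbitrarily small amount. Also, $\Pi$ is uniformly bounded on $L^p$ for each $2\le p<\infty$.

*2) Step 2: The equation satisfied by a maximizer.* Let $d$ be a maximizer and $f=d-m$. Here $o(\cdot)$ refers to $R\to0$. We have $\|f\|_2^2\le2R$ and $|\Phi_m(m+x)-x^2/(2V)|\le C|x|^3$. With $q=\min(3,1+1/r)>2$, (10) gives $\|Tf\|_q\le\sqrt{2R}$. Comparison with a one-coordinate bit yields
$$\|Tf\|_2^2=2V\,\mathcal I(Td)+o(R)\ge2VrR-o(R).$$

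Let $f_0=f\,\mathbf 1\{|f|\le R^{1/4}\}$. Then $\|f_0\|_2^2\le2VR+o(R)$ and $\Pr(f\ne f_0)=o(1)$. Also
$$\|T(f-f_0)\|_2\le\|f-f_0\|_{1+r}\le\big(2R^{(3+r)/4}\big)^{1/(1+r)}=o(\sqrt R),$$
and in particular $\mathbb Ef_0=o(\sqrt R)$. Since
$$\|Tf_0\|_2^2\le(\mathbb Ef_0)^2+r\|f_0\|_2^2-(r-r^2)\|\Pi f_0\|_2^2,$$
we conclude that $\|\Pi f_0\|_2=o(\sqrt R)$, and that the linear part $\ell$ of $f_0$ satisfies $\|\ell\|_2^2=(2V+o(1))R$.

Let $g=\operatorname{artanh}Td$. On $\{|Tf|\le\delta\}$ we have $|g-\beta-Tf/V|^2\le C|Tf|^q$. The complement has probability $O(R^{q/2})$, and all moments of $g$ are bounded by (a). Hölder's inequality now gives $\|g-\beta-\rho\ell/V\|_2=o(\sqrt R)$. Thus, outside a set of probability $o(1)$,
$$\operatorname{artanh}d=\beta+\ell/V+o(\sqrt R),\qquad Tg=\beta+r\ell/V+o(\sqrt R).\tag{12}$$

By convexity of $\Phi$, the function $d$ also maximizes $u\mapsto\mathbb E[u\,Tg]$ over the feasible set. This is a convex program, and the constant $m$ is strictly feasible. Hence there are multipliers $\lambda\ge0$ and $\nu$ such that, for each $x$, $d(x)$ maximizes $(Tg(x)+\nu)u-\lambda\Phi(u)$ over $u\in[-1,1]$. Wherever $|d|<1$, this means $\lambda\operatorname{artanh}d=Tg+\nu$.

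By the Paley–Zygmund inequality, $\ell^2\ge\|\ell\|_2^2/2$ with probability at least $1/12$. Choose such an $x$ for which (12) holds at both $x$ and $-x$. The equations at these two points give $\lambda=r+o(1)$ and $\nu=O(1)$.

So $\lambda\in[\rho^3,1]$ for small $R$. As $\lambda>0$, we have $\mathcal I(d)=R$ and $|d|<1$ everywhere. The function $\theta=\operatorname{artanh}d$ solves
$$\theta=\lambda^{-1}\big(T\mathcal N(\theta)+\nu\big).\tag{13}$$
By (a) and (b), $\theta$ has a positive exponent, and each use of (13) multiplies that exponent by $\lambda/r^2\ge1/\rho$. Hence $\theta$ has every exponent. Together with (12), this gives $\|\theta-\beta\|_2=o(1)$.

*3) Step 3: Reduction to the degree-one coefficients.* Freeze this value of $\lambda$, and let $\mathcal A(\theta)=\lambda^{-1}\Pi T\mathcal N(\theta)$. We choose a large $P$, depending only on $\rho$, and then a small $\eta>0$. Put $L=(1+\rho)/2$. Consider the convex set of functions $\theta=\chi+w$, where $\chi$ is affine, $\|\chi-\beta\|_2<(1-L)\eta$, and $w$ lies in
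$$\mathcal W=\{w=\Pi w:\ \|w\|_2\le\eta,\ \mathbb Ee^{2P|w|}\le2\}.$$
By (b) and (c), such a $\theta$ and $g=\mathcal N(\theta)$ have exponent $P$, and $\mathcal A(\theta)$ has an exponent greater than $2P$. These bounds do not depend on $\eta\le1$.

The derivative of $\mathcal N$ is $\mathcal N'(\theta)v=\cosh^2g\cdot T(v\operatorname{sech}^2\theta)$. Define $s$ by $1/(1+r)=1/2+2/s$. By (10) and Hölder's inequality,
$$\|T\mathcal N'(\theta)v-T^2v\|_2\le\Big(\|\cosh^2g\|_s\|\operatorname{sech}^2\theta-V\|_s+\|V\cosh^2g-1\|_s\Big)\|v\|_2.$$
As $\eta\to0$, both $\theta$ and $g$ tend to $\beta$ in probability. For $P>2s$ the bracket therefore tends to zero, by uniform integrability. Since $\lambda^{-1}\Pi T^2$ has norm at most $\rho$ on $L^2$, the map $\mathcal A$ is $L$-Lipschitz in $L^2$ for small $\eta$.

As $\mathcal A(\beta)=0$, it follows that $\|\mathcal A(\theta)\|_2\le\eta$. Since $\mathcal A(\theta)$ has an exponent greater than $2P$, uniform integrability also gives $\mathbb Ee^{2P|\mathcal A(\theta)|}\le2$ for small $\eta$. Thus $w\mapsto\mathcal A(\chi+w)$ is a contraction of $\mathcal W$. Its unique fixed point gives a solution of
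$$\theta(\chi)=\chi+\mathcal A(\theta(\chi)).\tag{14}$$
The solution is smooth in $\chi$ by the implicit function theorem.

We now bound its derivatives. Each term of $\mathcal N^{(j)}(\theta)[v_1,\dots,v_j]$ is a derivative of $\operatorname{artanh}$, bounded by $Ce^{2j|g|}$, times a product of factors $T(\tanh^{(|J|)}(\theta)\prod_{i\in J}v_i)$ over the blocks $J$ of a partition. Hence
$$\|\mathcal N^{(j)}(\theta)[v_1,\dots,v_j]\|_p\le C\prod_i\|v_i\|_{2jp}\qquad\text{if }P\ge4jp.\tag{15}$$

For each $p\ge2$, (10) and Hölder's inequality give $\|\mathcal A'(\theta)v\|_p\le C\|v\|_{p'}$ for some $p'<p$, provided $P$ is large. By interpolation, this is at most $\frac12\|v\|_p+C\|v\|_2$. As $\mathcal A'$ has norm at most $L$ on $L^2$, the operator $(\mathrm{Id}-\mathcal A')^{-1}$ is uniformly bounded on $L^p$.

Differentiate (14) repeatedly, in directions of unit $L^2$ norm. By induction and (15), the $j$-th derivatives of $\theta(\chi)$ are bounded in $L^p$ with $p=16^{10-j}$, for $j\le8$. Those of $g$ are then bounded in $L^{16}$. Only finitely many values of $p$ occur, which fixes $P$.

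All derivatives of $\tanh$ and $\Phi\circ\tanh$ are bounded. So $\mathbb E\Phi(\tanh\theta)$, $\mathbb E\Phi(\tanh g)$ and the $L^2$-valued map $\chi\mapsto(\mathrm{Id}-\Pi)\tanh\theta(\chi)$ have bounded derivatives through order eight. The last map has derivative $V\cdot\mathrm{Id}$ at $\chi=\beta$. It is therefore invertible on a ball of uniform radius, and its inverse satisfies similar bounds.

We obtain bits $d_\alpha=\tanh\theta$, indexed by $\alpha$ in a Euclidean ball of uniform radius in $\mathbb R^n$, with these properties:

- The affine part of $d_\alpha$ is $m+\sum_i\alpha_ix_i$.
- The functions $\mathcal I(d_\alpha)$ and $\mathcal I(Td_\alpha)$ have uniformly bounded derivatives through order eight.
- By uniqueness, $\alpha\mapsto d_\alpha$ commutes with signed permutations of the coordinates.

By Step 2, the maximizer has $\Pi\theta\in\mathcal W$ for small $R$, its affine part tends to $\beta$, and it satisfies (14). So it belongs to this family.

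*4) Step 4: The Taylor polynomials.* To identify these polynomials we may fix $n$. Let $\chi=\beta'+\ell$ with $\ell=\sum_ih_ix_i$. Given $\mathbf Y=y$, the variable $\ell(\mathbf X)-\rho\ell(y)$ has mean zero, variance $(1-r)|h|^2$, and third moment $-2\rho(1-r)\sum_ih_i^3y_i$. Taylor expansion gives
$$\mathcal N(\chi)=\beta'+\rho\ell-(1-r)|h|^2\tanh(\beta'+\rho\ell)+\text{const}\cdot\sum_ih_i^3y_i+O(|h|^4).$$
Hence $\Pi\mathcal N(\chi)=O(|h|^4)$. By the contraction property, both $\Pi\operatorname{artanh}d_\alpha$ and $\Pi\operatorname{artanh}Td_\alpha$ are $O(|\alpha|^4)$.

Let $\mathcal J(\alpha)$ be the minimum of $\mathcal I$ among bits with affine part $m+\sum_i\alpha_ix_i$. Since $\Phi''\ge1$, any such bit $u$ with $|u|<1$ satisfies
$$0\le\mathcal I(u)-\mathcal J(\alpha)\le\tfrac12\|\Pi\operatorname{artanh}u\|_2^2.$$
Therefore $\mathcal I(d_\alpha)=\mathcal J(\alpha)+O(|\alpha|^8)$ and $\mathcal I(Td_\alpha)=\mathcal J(\rho\alpha)+O(|\alpha|^8)$.

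For small $\alpha$, the minimum is attained by $u=\tanh(\beta'+\sum_ih_ix_i)$, with parameters supplied by the inverse function theorem. So $\mathcal J$ is smooth near zero. It is symmetric, even in each variable, and unchanged by appending a zero variable. With $z_i=\alpha_i^2/V$ and $s_j=\sum_iz_i^j$, its Taylor polynomial of degree seven thus has the form
$$\mathcal P(z)=\tfrac12s_1+As_1^2+Bs_2+B_1s_1^3+B_2s_1s_2+B_3s_3,$$
with coefficients independent of $n$.

To find them, append a variable. We have $\partial\mathcal J/\partial\alpha_{n+1}=h_{n+1}$ and $\alpha_{n+1}\sim h_{n+1}\mathbb E(1-u^2)$ as $h_{n+1}\to0$. The coefficient of $x_ix_j$ in $u$ is $-2m\alpha_i\alpha_j/V+O(|\alpha|^3)$. By Parseval's identity,
$$\frac{\partial\mathcal J}{\partial z_{n+1}}\Big|_{z_{n+1}=0}=\frac V{2\,\mathbb E(1-u^2)}=\frac12\Big(1+s_1+s_1^2+\frac{2m^2}V(s_1^2-s_2)\Big)+o(s_1^2).$$
Thus $A=\frac14$, $B_1=\frac16+\frac{m^2}{3V}$ and $B_2=-\frac{m^2}V$. For $n=1$, (3) gives
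$$A+B=\frac{1+3m^2}{12V},\qquad B_1+B_2+B_3=\frac{1+10m^2+5m^4}{30V^2}.$$
Consequently
$$B=\frac{1-6a(1-a)}{12a(1-a)},\qquad\text{and}\qquad(B_2,B_3)=\Big(-\frac12,\frac8{15}\Big)\ \text{ at }m^2=\frac13.\tag{16}$$

We now return to uniform estimates. Let $\mathcal E$ be either $\mathcal I(d_\alpha)-\mathcal P(z)$ or $\mathcal I(Td_\alpha)-\mathcal P(rz)$. By Step 3 and Taylor's theorem, its derivatives of order $j\le8$ in $\alpha$ are $O(|\alpha|^{8-j})$. For a function even in $\alpha_i$,
$$\partial_{z_i}\mathcal E=\frac V2\int_0^1(\partial_{\alpha_i}^2\mathcal E)(\dots,t\alpha_i,\dots)\,dt.$$
So the first and second partial derivatives in $z$ are $O(s_1^3)$ and $O(s_1^2)$, including where some $z_i$ vanish. By symmetry,
$$(\partial_{z_i}-\partial_{z_j})\mathcal E=O(s_1^2\,|z_i-z_j|).\tag{17}$$

*5) Step 5: A cubic on the simplex.* The following is a variant of a fact about symmetric cubics due to Choi, Lam and Reznick [16]. For finite $N$, let $\Sigma_N$ be the set of nonincreasing probability vectors of length $N$. Let $\Sigma_\infty$ be the set of nonincreasing nonnegative sequences with sum at most one.

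**Lemma 7.** *Let $\xi>0$, $\xi\notin\mathcal C$ and $1\le N\le\infty$. The unique minimizer of $G(\pi)=\sum_i(\pi_i^3-2\xi\pi_i^2)$ on $\Sigma_N$ is uniform on $k$ points, where $k\le N$ minimizes $|1/k-\xi|$.*

*Proof.* Under coordinatewise convergence, $\Sigma_N$ is compact and $G$ is continuous, since $\pi_i\le1/i$. A minimizer has sum one, because a small new entry lowers $G$.

If $\pi_i+\pi_j=\sigma$ and all other entries are held fixed, then $G=\text{const}+(4\xi-3\sigma)\pi_i\pi_j$. So any two unequal positive entries of a minimizer sum to $4\xi/3$.

Suppose such a pair exists. If there is no other positive entry, then $\xi=3/4\in\mathcal C$, which is excluded. Otherwise, moving a little mass within the pair gives a minimizer with three distinct positive entries. Their pairwise sums cannot all equal $4\xi/3$.

Hence a minimizer is uniform on some number $j$ of points, and then $G=(1/j-\xi)^2-\xi^2$. ∎

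*6) Step 6: Identifying the maximizer.* Put $U=\mathcal I(d_\alpha)$ and
$$\Delta=\frac{rU-\mathcal I(Td_\alpha)}{r(1-r)}=\tfrac14s_1^2+Bs_2+(1+r)(B_1s_1^3+B_2s_1s_2+B_3s_3)+O(s_1^4).$$
The vector $z$ of our maximizer minimizes $\Delta$ subject to $U=R$ and $z\ge0$.

Write $z=s_1\pi$ and $p_j=\sum_i\pi_i^j$. For any probability vector $\pi$, the equation $U=R$ has a solution, and $s_1=2R-2(1+4Bp_2)R^2+O(R^3)$. Therefore
$$\Delta=\Delta_0+4BR^2p_2+8(1+r)R^3(B_2p_2+B_3p_3)+O(|B|R^3+R^4),\tag{18}$$
where $\Delta_0=R^2+O(R^3)$ does not depend on $\pi$.

At the minimizer there is a multiplier $\mu$ such that $\partial_{z_i}(\Delta-\mu U)\ge0$, with equality when $z_i>0$. Since $\partial_{z_i}U=\frac12+O(R)$ and $\partial_{z_i}\Delta=O(R)$, we have $\mu=O(R)$. By (17), the difference of the $i$-th and $j$-th derivatives is $(z_i-z_j)K_{ij}$, where
$$K_{ij}=2B(1-\mu)+(1+r)s_1\big[2B_2+3B_3(\pi_i+\pi_j)\big]+O(R^2).$$
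Hence
$$z_i>z_j\ \Rightarrow\ K_{ij}\le0,\qquad\qquad z_i>z_j>0\ \Rightarrow\ K_{ij}=0.\tag{19}$$

We claim that, for small $R$, the vector $z$ has exactly $k$ nonzero entries and they are equal. Suppose not, and take a sequence of counterexamples with $R\to0$ and $z$ sorted. Pass to a subsequence along which $n\to N\le\infty$ and $\xi\to\bar\xi\in[-\infty,\infty]$. The distance hypothesis excludes $\bar\xi\in\mathcal C\cup\{0\}$.

If $\bar\xi=-\infty$, then $B/R\to+\infty$ and all $K_{ij}>0$. By (19), all $n$ entries are equal.

If $\bar\xi=+\infty$, then $B/R\to-\infty$, and (18) forces $p_2\to1$. So $\pi_1\to1$. As all $K_{ij}<0$, (19) gives $z_j=0$ for $j\ge2$.

If $\bar\xi$ is finite, then $m^2\to1/3$ and $B/((1+r)s_1)\to\frac12-\frac{16}{15}\bar\xi$. By (16),
$$K_{ij}=\tfrac8{15}(1+r)s_1\big[3(\pi_i+\pi_j)-4\bar\xi+o(1)\big],$$
$$\Delta=\Delta_0+\tfrac{64}{15}(1+r)R^3\big[p_3-2\bar\xi p_2+o(1)\big].$$
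For $\bar\xi<0$, again all $K_{ij}>0$ and all entries are equal.

For $\bar\xi>0$, let $k$ be given by Lemma 7 for $\bar\xi$ and $N$. It is eventually the $k$ of the theorem. By that lemma and compactness, $\pi_i\to1/k$ for $i\le k$ and $\max_{j>k}\pi_j\to0$. We conclude with (19):

- If $k\ge2$, then $4\bar\xi<\frac2{k-1}+\frac2k\le\frac6k$. So $K_{ij}>0$ for $i,j\le k$, and $z_1=\dots=z_k$.
- If $k<N$, then $4\bar\xi>\frac2k+\frac2{k+1}\ge\frac3k$. So $K_{1j}<0$ for $j>k$, and $z_j=0$.

In every case the claim holds eventually, a contradiction. Now (18) gives $\Delta=(1+4B/k)R^2+O(R^3)$, which is (5).

By the symmetry in Step 3, $d=d_\alpha$ is a function of $\sum_{i:\alpha_i\ne0}\operatorname{sgn}(\alpha_i)x_i$. Monotonicity follows from the sorting argument of [1]. Write $d=d_0+x_id_1$, with $d_0,d_1$ independent of $x_i$. The function $d_0+x_i|d_1|$ has the same distribution as $d$. Unless $d_1$ has constant sign, $T|d_1|>|Td_1|$ everywhere, and this function retains strictly more information.

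So $d$ is nondecreasing in each $\operatorname{sgn}(\alpha_i)x_i$. The kernel of $T$ is positive, so (13) makes the monotonicity strict whenever $\alpha_i\ne0$. ∎

## V. Discussion and Conclusion

At low rate, the bias decides how many coordinates the most informative bit reads. For $a(1-a)>1/6$, a single differential inequality is exact at every noise level. Near the critical bias, the optimal number of coordinates can depend on the noise, and no inequality involving only the bias and the conditional entropy is exact throughout that region.

Several limitations remain. We have not computed $\epsilon_0$ or $R_1$, and our $R_1$ depends on $\rho$. Theorem 5 also omits neighborhoods of the transition values $\xi\in\mathcal C$. It would be interesting to know how far the phases with $k\ge2$ extend towards the deterministic case.
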